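\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\bigskip}
\newcommand{\items}{\mathcal{M}}
\newcommand{\RS}{\overline{RS}}
\newcommand{\E}{\mathbb{E}}

\title{Dominating All Name-Independent Shares\\ for Chores with Submodular Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assignment of $m$ indivisible chores to agents with arbitrary responsibilities. For additive costs, Babaioff and Feige showed that a single assignment is within a factor of~2 of every feasible share, so agents need not agree on which share is the right one. For submodular costs, the maximin share cannot be approximated within a factor better than roughly $\log m$. However, this only obstructs the domination of shares that depend on the names of the chores.

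We determine, up to a constant factor, what can be achieved against \emph{name-independent} shares. For submodular costs there is always an assignment in which every agent's cost is at most $O(\log\log m)$ times her share, simultaneously for all feasible name-independent ex-post shares. The same holds for routing costs. For submodular costs the bound is tight, even if responsibilities are equal and only self-maximizing shares need to be dominated. In contrast, for XOS and subadditive costs the best ratio is $(\log m)^{1-o(1)}$. Our positive result is existential, and does not come with a polynomial time algorithm.
\end{abstract}

\section{Introduction}

Chores often exhibit economies of scale. A technician who has driven to a village can make a second repair there at little extra cost, and a referee who has learned a technique can review related papers more quickly. Submodular cost functions are the standard model for such situations. In this paper we ask how to divide such chores among agents who may have different responsibilities, and who may disagree on what fairness means.

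\subsection{Background}

Babaioff and Feige~\cite{BF22,BF24} proposed the following approach to such disagreements. A \emph{share} $s$ specifies the highest cost $s(c,b)$ that may be imposed on an agent with cost function $c$ and responsibility $b$. It is \emph{feasible} if in every instance these limits can all be respected at once. Each agent may argue for the feasible share that suits her best. One then seeks an assignment that is within a factor $\rho$ of all feasible shares simultaneously, or equivalently, a feasible share that \emph{$\rho$-dominates} all of them. For additive costs the best ratio is~2~\cite{BF24}.

Beyond additive costs the outlook seems poor. If shares are unrestricted, then dominating all of them amounts to approximating the maximin share (MMS)~\cite{BF24}. Li, Wang and Zhou~\cite{LWZ23} proved that for submodular costs the MMS cannot be approximated within a ratio better than $\min\{n,\frac{\log m}{\log\log m}\}$, where $n$ is the number of agents.

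Their example is instructive. The chores are the points of $[n]^n$, and the cost of a set to agent $i$ is the number of distinct values in its $i$th coordinate. The MMS of every agent is~1, and yet in every assignment some agent has cost $n$. Now consider a feasible share that promises agent~1 a cost of~1. It must promise some other agent a cost of $n$, although the two cost functions differ only in the names of the chores. It is hard to defend such a share as a notion of fairness. Indeed, the original definition of a share~\cite{BF22} requires it to be \emph{name-independent}. In the example, every feasible name-independent share has value at least $n$, and so all of them are trivially met.

For additive costs, name independence does not affect the domination problem. It was observed in~\cite{BF24}, using an example with four goods, that it can matter for non-additive classes. This leaves two questions. What replaces the MMS as the benchmark for name-independent shares? And how well can this benchmark be approximated for non-additive chores?

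\subsection{Our Results}

The first question has a simple answer. The MMS is the best that can be guaranteed to $k$ agents with \emph{identical} cost functions. The \emph{renaming share} (Definition~\ref{def:RS}) is the best that can be guaranteed to $k$ agents whose cost functions are identical \emph{up to renaming the chores}, under the worst renamings. It is exactly the lowest cost that a feasible name-independent share can promise (Proposition~\ref{prop:char}).

Our main result answers the second question for submodular costs. As in~\cite{BF24}, a share is \emph{nice} if it is name-independent and self-maximizing. All shares in this paper are ex-post.

\begin{theorem}\label{thm:main}
Consider $m\ge 4$ chores, submodular costs and arbitrary responsibilities. There is a nice feasible share that $O(\log\log m)$-dominates every feasible name-independent share. In particular, every instance has an assignment in which the cost of each agent is at most $O(\log\log m)$ times her share, under whichever feasible name-independent share she chooses.

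In contrast, for every sufficiently large $m$ there is an instance with submodular costs and equal responsibilities such that in every assignment, some agent has cost at least $(\frac14-o(1))\log_2\log_2 m$ times her share under some nice feasible share.
\end{theorem}

We add three remarks. First, the positive result does not follow from any approximation of the MMS, as it is exponentially better than what is possible for the MMS. Second, it also holds for the class of \emph{routing costs}, in which each agent has her own metric and pays for a shortest tour through her chores. These costs need not be submodular. Third, we make no attempt to optimize the hidden constant, or to find the assignment efficiently.

One may suspect that the improvement is due to name independence alone, and should hold for all subadditive costs. This is not so.

\begin{theorem}\label{thm:xos}
For every sufficiently large $m$ there is an instance with XOS costs and equal responsibilities such that in every assignment, some agent has cost $\Omega\big(\frac{\log m}{(\log\log m)^2}\big)$ times her share under some nice feasible share. For subadditive costs and arbitrary responsibilities, there is a feasible share that $O(\log m)$-dominates every feasible share.
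\end{theorem}

Table~\ref{tab} summarizes the resulting picture. We leave open the remaining gap for XOS and subadditive costs.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Costs & All feasible shares & Name-independent feasible shares\\ \hline
Additive & $2$ \cite{BF24} & $2$ \cite{BF24}\\
Submodular & $\Theta(\log m)$ & $\Theta(\log\log m)$ (Theorem~\ref{thm:main})\\
XOS, subadditive & $\Theta(\log m)$ & $(\log m)^{1-o(1)}$ (Theorem~\ref{thm:xos})
\end{tabular}
\caption{The best domination ratio for $m$ chores, over all numbers of agents and all responsibilities. The $\Theta(\log m)$ entries are essentially due to~\cite{LWZ23}; see Remark~\ref{rem:variants}.}
\label{tab}
\end{table}

\subsection{Overview of Our Techniques}

Scale each cost function so that its renaming share is~1, and call a set \emph{cheap} if its cost is at most~1. We know that any $k$ renamed copies of an agent can divide the chores into cheap sets, where $k$ is roughly the inverse of her responsibility. We need to turn this into a property that is useful when the other agents are unrelated to her.

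\paragraph{Anchors.}
Let the copies be renamed at random. If their cheap sets were fixed in advance, they would leave a constant fraction of the chores uncovered. So the copies succeed either because they have many cheap sets to choose from, or because each cheap set makes many other chores inexpensive to add. Submodularity limits the first possibility. Every cheap set has a subset of size $O(1/y)$ relative to which all of its members have marginal cost at most $y$, and there are few such small subsets. A union bound therefore forces the second possibility. There are cheap sets, which we call \emph{anchors}, relative to which many chores have low marginal cost (Lemma~\ref{lem:anchor}).

\paragraph{Using the anchors.}
If every agent takes one random bundle of her MMS partition, the number of unassigned chores drops by a constant factor. Hence $\log m$ such rounds suffice. We use anchors to \emph{square} the fraction of unassigned chores in each round. This works directly for agents of responsibility below $1/\log^2 m$ (Section~\ref{sec:small}). For larger responsibilities our direct argument does not apply. There we use a deterministic process that tracks the marginal costs of all chores, and shrinks a potential of size $O(\log^2 m)$ by a constant factor in each round (Section~\ref{sec:large}). One of the two groups of agents holds at least half of the responsibility, and that group does all the work.

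\paragraph{Impossibilities.}
For submodular costs, we encode the names of the chores in the cost function itself. Each chore of a hard instance for the MMS is replaced by a group of chores, and different groups have vastly different sizes. Renamed copies of an agent can then exploit any disagreement among themselves. The encoding increases $m$ exponentially, which explains the extra logarithm. For XOS costs we avoid this blowup by giving each agent many cheap sets that are useful when she is among her own copies, but not in the given instance.

\subsection{Related Work}

Feasibility, domination and self-maximization were introduced in~\cite{BF22}, and were extended to arbitrary entitlements and responsibilities in~\cite{BF24}. Our Proposition~\ref{prop:char} is the name-independent analogue of their characterization by the MMS~\cite{Bud11}, and it builds on their personalized shares and on their four-item example.

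The closest work on non-additive chores is~\cite{LWZ23}. Besides the impossibility result above, it gives a $\min\{n,\lceil\log_2 m\rceil\}$ approximation of the MMS for subadditive costs and equal responsibilities, and constant approximations for bin packing and job scheduling costs. We are not aware of any earlier guarantee for general submodular costs that is sublogarithmic in $m$ relative to all feasible name-independent shares. Goods behave differently: Feige and Fine~\cite{FF26} recently proved that for subadditive valuations and equal entitlements, every agent can get $\frac18$ of her MMS. On the computational side, even for identical submodular costs, polynomially many value queries do not suffice to approximate the best partition within $o(\sqrt{m/\log m})$~\cite{SF11}.

Some of our tools are borrowed. Counting sets through small greedily chosen subsets goes back to Kleitman and Winston~\cite{KW82}, and was applied to submodular functions by Gupta, Hardt, Roth and Ullman~\cite{GHRU11}. Our submodular impossibility starts from a sparse version of the example of~\cite{LWZ23}, and its analysis uses a picking argument in the spirit of~\cite{BL16}.

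\section{Model and Preliminaries}

There is a set $\items$ of $m$ chores, and there are $n$ agents. Agent $i$ has a responsibility $b_i>0$, where $\sum_i b_i=1$, and a cost function $c_i:2^{\items}\to\mathbb{R}_{\ge0}$ that is monotone and satisfies $c_i(\emptyset)=0$. An \emph{assignment} is a partition $(S_1,\dots,S_n)$ of $\items$, in which some parts may be empty.

A cost function $c$ is \emph{subadditive} if $c(S\cup T)\le c(S)+c(T)$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. It is \emph{submodular} if $c(T\cup\{e\})-c(T)$ is non-increasing in $T$ for every chore $e$. Submodular functions are XOS, and XOS functions are subadditive. A \emph{routing cost} is specified by placing the chores and a depot in a metric space, with $c(S)$ being the length of a shortest closed walk that visits the depot and all of $S$.

For a permutation $\pi$ of $\items$, the \emph{renaming} $c^\pi$ is defined by $c^\pi(S)=c(\pi(S))$. We only consider classes $C$ of cost functions on $\items$ that are closed under renaming, as all the classes above are.

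A \emph{share} for $C$ is a function $s(c,b)$ that is non-decreasing in $b$. It is \emph{feasible} if for every number of agents, all costs in $C$ and all responsibilities, some assignment has $c_i(S_i)\le s(c_i,b_i)$ for all $i$. A share $s'$ \emph{$\rho$-dominates} $s$ if $s'(c,b)\le\rho\cdot s(c,b)$ for all $c$ and $b$. When $\rho=1$ we simply say that it dominates $s$.

A share is \emph{name-independent} if $s(c^\pi,b)=s(c,b)$ for all $\pi$. It is \emph{self-maximizing} if misreporting never improves the worst acceptable bundle, that is, if for all $c,c'\in C$ and all $b$,
\[
\max\{c(S): c(S)\le s(c,b)\}\ \le\ \max\{c(S): c'(S)\le s(c',b)\}.
\]
It is \emph{nice} if it has both properties.

\section{Domination of Name-Independent Shares}

\begin{definition}\label{def:RS}
For a cost function $c$ and a positive integer $k$, the \emph{renaming share} is
\[
RS(c,k)=\max_{\pi_1,\dots,\pi_k}\ \min_{(S_1,\dots,S_k)}\ \max_{l\in[k]}\ c(\pi_l(S_l)),
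\]
where each $\pi_l$ ranges over the permutations of $\items$, and $(S_1,\dots,S_k)$ ranges over the partitions of $\items$. For a responsibility $b$, let $\RS(c,b)=RS(c,\lceil 1/b\rceil)$.
\end{definition}

Fixing all permutations to be the identity gives the MMS for $k$ agents. Hence the renaming share is at least the MMS. It is name-independent. It is also non-increasing in $k$, because additional agents may be left idle, and so $\RS$ is a share.

We use the following transformation from~\cite{BF22}. As it is stated there for equal entitlements, we include a proof in Appendix~\ref{app:nice}.

\begin{lemma}\label{lem:nice}
Every feasible name-independent share is dominated by a nice feasible share.
\end{lemma}

\begin{proposition}\label{prop:char}
Let $C$ be a class of cost functions that is closed under renaming. Then $\RS$ dominates every feasible name-independent share for $C$. Moreover, for every $c\in C$ and every $b$, some nice feasible share $s$ has $s(c,b)=\RS(c,b)$.
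\end{proposition}

\begin{proof}
Fix $c$ and $b$, and let $k=\lceil 1/b\rceil$. Let $s$ be feasible and name-independent. Consider $k$ agents of responsibility $1/k$ whose costs are the renamings of $c$ that attain $RS(c,k)$. All of them have share $s(c,1/k)$. By feasibility and monotonicity, $RS(c,k)\le s(c,1/k)\le s(c,b)$.

For the second claim, let $s(c',b')=RS(c,k)$ if $c'$ is a renaming of $c$ and $b'\le b$, and let $s(c',b')=c'(\items)$ otherwise. This is a name-independent share. If some agent falls under the second case, she can take all the chores. If not, there are at least $k$ agents and all of them hold renamings of $c$, so any $k$ of them can divide the chores at cost at most $RS(c,k)$ each. Hence $s$ is feasible. By Lemma~\ref{lem:nice}, some nice feasible share has value at most $\RS(c,b)$ at $(c,b)$. By the first claim, equality holds.
\end{proof}

\section{The Main Positive Result}

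Our proof uses only the following properties of submodular functions.

\begin{definition}\label{def:surcharge}
A subadditive cost function $c$ \emph{admits surcharges} if there are numbers $d(e\mid T)\ge0$, for $e\in\items$ and $T\subseteq\items$, with the following properties.
\begin{enumerate}
\item $d(e\mid T)$ is non-increasing in $T$, it is~0 if $e\in T$, and $d(e\mid\emptyset)\le c(\{e\})$.
\item $c(T\cup S)\le c(T)+\sum_{e\in S}d(e\mid T)$ for all $S$ and $T$.
\item If $y>0$ and $d(e_j\mid\{e_1,\dots,e_{j-1}\})>y$ for all $j\in[t]$, then $c(\{e_1,\dots,e_t\})\ge ty/2$.
\end{enumerate}
\end{definition}

For a submodular function, take $d(e\mid T)=c(T\cup\{e\})-c(T)$. For a routing cost, take $d(e\mid T)$ to be twice the distance from $e$ to the nearest point among $T$ and the depot. Property~2 then holds by making detours. Property~3 holds because the points $e_1,\dots,e_t$ and the depot are at pairwise distances above $y/2$.

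\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds. For $m\ge4$ chores, cost functions that admit surcharges, and arbitrary responsibilities, there is an assignment with
\[
c_i(S_i)\le C_0\log_2\log_2 m\cdot\RS(c_i,b_i)\qquad\text{for every agent } i.
\]
\end{theorem}

Thus $C_0\log_2\log_2 m\cdot\RS$ is a feasible name-independent share, both for submodular costs and for routing costs. The positive part of Theorem~\ref{thm:main} follows from this, Proposition~\ref{prop:char} and Lemma~\ref{lem:nice}.

\subsection{Setting Up}

Let $k_i=\lceil1/b_i\rceil$. As $1/k_i\ge b_i/2$, we have $\sum_i1/k_i\ge\frac12$. If $RS(c_i,k_i)=0$ for some $i$, then $c_i(\items)=0$ by subadditivity, and agent $i$ can take everything. Otherwise we scale so that $RS(c_i,k_i)=1$ for all $i$. A set is \emph{cheap} for an agent if it costs her at most~1.

Taking identity permutations in Definition~\ref{def:RS} shows that agent $i$ has a partition of $\items$ into $k_i$ cheap sets. In particular, single chores are cheap, and all surcharges are at most~1. If $m<64$, any one agent can take all chores at constant cost. We thus assume that $m\ge64$, and set
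\[
L=\lceil\log_2m\rceil+2\ge 8.
\]
Our goal is an assignment in which every cost is $O(\log L)$. We start with the basic covering step.

\begin{lemma}\label{lem:thin}
Let $I$ be a set of agents with $\sum_{i\in I}1/k_i\ge\frac14$. Suppose that each $i\in I$ draws $R$ sets, uniformly and independently, from her partition into $k_i$ cheap sets. Then each chore is missed by all draws with probability at most $e^{-R/4}$.
\end{lemma}

\begin{proof}
The probability is $\prod_{i\in I}(1-1/k_i)^R\le e^{-R/4}$.
\end{proof}

\subsection{Finding Anchors}

The next lemma is the only place in which we use renamings other than the identity.

\begin{lemma}\label{lem:anchor}
Suppose that $c$ admits surcharges and that $RS(c,k)\le1$. Let $E_1,\dots,E_D$ be disjoint nonempty sets of chores, and let $y_1,\dots,y_D>0$. Then there are cheap sets $A_1,\dots,A_k$ such that for every $j\in[D]$,
\[
\prod_{l=1}^k f_{l,j}\ \le\ \frac{3kL}{y_j|E_j|},
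\qquad\text{where}\quad
f_{l,j}=\frac{|\{e\in E_j: d(e\mid A_l)>y_j\}|}{|E_j|}.
\]
\end{lemma}

\begin{proof}
If $y_j\ge1$, then $f_{l,j}=0$ for every choice of $A_l$. So we may assume that $y_j<1$ for all $j$.

We first record a fact about random sets. Let $Y_1,\dots,Y_k$ be independent subsets of a set $E$, where $Y_l$ is uniform among the subsets of size $f_l|E|$. Then
\begin{equation}\label{eq:empty}
\Pr[Y_1\cap\dots\cap Y_k=\emptyset]\le\exp\Big(-|E|\prod_l f_l\Big).
\end{equation}
To see this, fix $U\subseteq E$ and $z\in[0,1]$, with the convention $0^0=1$. By symmetry, $\E[z^{|U\cap Y_l|}]$ is the average product of $|U|$ out of $|E|$ numbers, of which an $f_l$ fraction equal $z$ and the rest equal~1. By Maclaurin's inequality it is at most $(1-f_l(1-z))^{|U|}$. Apply this for $l=k,k-1,\dots,1$, each time with $U=E\cap Y_1\cap\dots\cap Y_{l-1}$, starting from $z=0$. The resulting bound is $(1-\prod_lf_l)^{|E|}$, which gives~\eqref{eq:empty}.

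For $T\subseteq\items$, let $X_j(T)=\{e\in E_j:d(e\mid T)>y_j\}$. Call a tuple $(T_1,\dots,T_k)$ \emph{$j$-bad} if $|T_l|\le2/y_j$ for all $l$, and
\[
|E_j|\prod_l\frac{|X_j(T_l)|}{|E_j|}>\frac{3kL}{y_j}.
\]
There are at most $(m+1)^{2k/y_j}\le e^{2kL/y_j}$ such tuples. Choose $\pi_1,\dots,\pi_k$ independently and uniformly among the permutations that map every $E_j$ to itself. By~\eqref{eq:empty}, a fixed $j$-bad tuple satisfies
\begin{equation}\label{eq:cover}
\bigcap_{l=1}^k\pi_l^{-1}(X_j(T_l))=\emptyset
\end{equation}
with probability at most $e^{-3kL/y_j}$. Since $\sum_je^{-kL/y_j}\le me^{-L}<1$, we can fix permutations for which no $j$-bad tuple satisfies~\eqref{eq:cover}, for any $j$.

As $RS(c,k)\le1$, there is a partition $(S_1,\dots,S_k)$ for which all the sets $A_l=\pi_l(S_l)$ are cheap. Fix $j$. For each $l$, construct $T_l\subseteq A_l$ by starting from the empty set and adding chores $e\in A_l$ with $d(e\mid T_l)>y_j$, one at a time, for as long as possible. By Property~3 we have $|T_l|\le2/y_j$, and at the end $A_l\cap X_j(T_l)=\emptyset$.

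Every $e\in E_j$ belongs to some $S_l$, and then $\pi_l(e)\notin X_j(T_l)$. Hence $(T_1,\dots,T_k)$ satisfies~\eqref{eq:cover}, and so it is not $j$-bad. By Property~1, $X_j(A_l)\subseteq X_j(T_l)$, and the lemma follows.
\end{proof}

\subsection{Agents with Small Responsibilities}\label{sec:small}

We first consider agents with $k_i>L^2$. Call a pair $(A,K)$ of sets \emph{$w$-light} if $A$ is cheap and $\sum_{e\in K}d(e\mid A)\le w^3$. A random cheap set can cover each chore with probability $1/k$. We show that light pairs do better, by a factor of $\Omega(\ln w)$.

\begin{lemma}\label{lem:light}
Suppose that $c$ admits surcharges, $RS(c,k)\le1$, $k>L^2$, and $4L^2\le w\le2^L$. Then there is a distribution over $w$-light pairs $(A,K)$ such that $\Pr[e\in K]\ge\frac{\ln w}{16k}$ for every chore $e$.
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find for every probability vector $p$ on $\items$ a $w$-light pair with $p(K)\ge\frac{\ln w}{16k}$.

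Discard the chores with $p_e<\frac1{2m}$. Partition the rest into at most $L$ classes, such that within each class the values $p_e$ differ by a factor of at most~2. Discard the classes of mass below $\frac1{4L}$. The remaining classes $E_1,\dots,E_D$ have total mass at least $\frac14$. Any subset that contains a $g$ fraction of $E_j$ has mass at least $g\cdot p(E_j)/2$.

Apply Lemma~\ref{lem:anchor} with $y_j=3kLw/|E_j|$. Let $K_{l,j}=\{e\in E_j:d(e\mid A_l)\le y_j\}$ and $g_{l,j}=|K_{l,j}|/|E_j|$. Then $\prod_l(1-g_{l,j})\le1/w$ for every $j$. Put $\theta=\min\{\frac12,\frac wk\}$, and note that $\theta|E_j|y_j\le3Lw^2$.

Suppose first that $g_{l,j}\ge\theta$ for some $l$ and $j$. Let $K$ consist of $\lceil\theta|E_j|\rceil$ chores of $K_{l,j}$. As surcharges are at most~1, their total surcharge relative to $A_l$ is at most $3Lw^2+1\le w^3$. Their mass is at least
\[
\frac{\theta}{8L}=\min\Big\{\frac1{16L},\frac{w}{8Lk}\Big\}\ge\frac{L}{16k}\ge\frac{\ln w}{16k}.
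\]

Suppose now that $g_{l,j}<\theta$ for all $l$ and $j$. Let $K_l=\bigcup_jK_{l,j}$. Its total surcharge relative to $A_l$ is at most $3L^2w^2\le w^3$, so $(A_l,K_l)$ is $w$-light. As $1-g\ge e^{-2g}$ for $0\le g\le\frac12$, we have $\sum_lg_{l,j}\ge\frac12\ln w$ for every $j$. Therefore
\[
\sum_{l=1}^kp(K_l)\ \ge\ \sum_j\frac{p(E_j)}2\cdot\frac{\ln w}2\ \ge\ \frac{\ln w}{16},
\]
and one of the $k$ pairs is as required.
\end{proof}

The set $K$ of a light pair may be expensive. However, if each chore is still unassigned with probability only $w^{-3}$, then the unassigned part of $K$ has constant expected cost. The next lemma turns this into a guarantee that holds with certainty, even though the unassigned chores may be arbitrarily correlated.

\begin{lemma}\label{lem:square}
Let $I$ be a set of agents with $k_i>L^2$ and $\sum_{i\in I}1/k_i\ge\frac14$, and let $4L^2\le w\le2^L$. Suppose that there is a random partial assignment to $I$ in which every cost is always at most $t$, and each chore is unassigned with probability at most $w^{-3}$. Then there is one in which every cost is always at most $t+3072$, and each chore is unassigned with probability at most $w^{-6}$.
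\end{lemma}

\begin{proof}
Let $U$ be the random set of unassigned chores, and let $\nu_i$ be the distribution given by Lemma~\ref{lem:light} for agent $i$. For a pair $(A,K)$ in its support, let $\sigma=\sum_{e\in K\cap U}d_i(e\mid A)$. Split $K\cap U$ into pieces, closing a piece as soon as its total surcharge reaches~1. There are at most $1+\sigma$ pieces. Each has total surcharge at most~2, and hence cost at most~3 by Property~2.

Let $N_i(U)=1+\E_{(A,K)\sim\nu_i}[\sigma]$. As the pairs are $w$-light, $\E_U[N_i(U)]\le2$. Given $U$, a \emph{draw} of agent $i$ selects each piece of each pair $(A,K)$ with probability $\nu_i(A,K)/N_i(U)$. These probabilities sum to at most~1, and with the remaining probability the draw selects nothing. A draw covers any given $e\in U$ with probability at least $\frac{\ln w}{16k_iN_i(U)}$.

Let $\beta=\sum_{i\in I}1/k_i$, and let $G$ be the event that $\sum_{i\in I}N_i(U)/k_i\le4\beta$. By Markov's inequality, $\Pr[G]\ge\frac12$. If $G$ holds, then by the Cauchy--Schwarz inequality,
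\[
\sum_{i\in I}\frac1{k_iN_i(U)}\ \ge\ \frac{\beta^2}{4\beta}\ \ge\ \frac1{16}.
\]
Sample the given partial assignment conditioned on $G$, and then let every agent of $I$ make $1024$ independent draws. Assign each covered chore to one of the agents who drew it. Costs grow by at most $3072$. A given chore is in $U$ with probability at most $2w^{-3}$. If it is, all draws miss it with probability at most $\exp(-\frac{1024}{256}\ln w)=w^{-4}$. Finally, $2w^{-7}\le w^{-6}$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $I$ be a set of agents with $k_i>L^2$ and $\sum_{i\in I}1/k_i\ge\frac14$. Then all chores can be assigned to $I$ at cost $O(\log L)$ to each agent.
\end{proposition}

\begin{proof}
Let $w=4L^2$. By Lemma~\ref{lem:thin} with $R=\lceil12\ln w\rceil$, there is a random partial assignment with costs $O(\log L)$ that leaves each chore unassigned with probability at most $w^{-3}$. As long as $w\le m$, apply Lemma~\ref{lem:square} and replace $w$ by $w^2$. This happens $O(\log L)$ times. At the end, the expected number of unassigned chores is at most $mw^{-3}<1$, and so some outcome assigns all of them.
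\end{proof}

\subsection{Agents with Large Responsibilities}\label{sec:large}

The proof of Lemma~\ref{lem:light} needs $k$ to be large. When $k$ is small, we have a different advantage: the numerator in Lemma~\ref{lem:anchor} is only polylogarithmic in $m$. This allows us to make the \emph{sum} of all surcharges small, after which it does not matter how they are distributed among the agents.

\begin{proposition}\label{prop:large}
Let $I$ be a set of agents with $k_i\le L^2$ and $\sum_{i\in I}1/k_i\ge\frac14$. Then all chores can be assigned to $I$ at cost $O(\log L)$ to each agent.
\end{proposition}

\begin{proof}
Each agent $i\in I$ maintains a set $Q_i$. It is initially empty, and she enlarges it by adding cheap sets. The \emph{level} of a chore is $\ell(e)=\min_{i\in I}d_i(e\mid Q_i)$. Levels are at most~1 and never increase. We show that after each agent adds $O(\log L)$ cheap sets, we can have $\sum_e\ell(e)\le1$. This suffices: assign each chore to an agent who attains its level. By Property~2, the cost of agent $i$ is then at most $c_i(Q_i)+1=O(\log L)$.

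\paragraph{Tasks.}
Let $Z=3L^3$. We maintain a partition of $\items$ into \emph{tasks}, some of which may be empty. A task is a triple $(E,y,h)$ such that
\[
\ell(e)\le y\ \text{ for all } e\in E,\qquad\text{and}\qquad |E|\,y\le Z\,2^h.
\]
Initially there is a single task $(\items,1,L)$. A task is \emph{closed} if $h\le1$, and \emph{open} otherwise. For an open task define
\[
y'=y\,2^{-h/2},\qquad E'=\{e\in E:\ell(e)>y'\},\qquad u=\max\Big\{0,\ \log_2\frac{|E'|\,y'}{Z}\Big\}.
\]
Note that $u\le h/2$. Whenever an open task has $u\le h/4$, we split it into the two tasks
\[
(E\setminus E',\,y',\,h/2)\qquad\text{and}\qquad(E',\,y,\,3h/4).
\]
Both are valid, because $|E|y'\le Z2^{h/2}$ and $|E'|y=|E'|y'2^{h/2}\le Z2^{3h/4}$. Splitting decreases $h$ geometrically, so after finitely many splits every open task has $u>h/4$.

Since $(h/2)^2+(3h/4)^2=\frac{13}{16}h^2$, the sum of $h^2$ over all tasks is always at most $L^2$. Every task has $h>\frac12$. Hence there are never more than $4L^2$ tasks.

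\paragraph{The potential.}
Define
\[
\Phi=\sum_{\text{open tasks}}\Big(\frac{13}{16}h^2+\frac38hu\Big).
\]
Each summand lies between $\frac{13}{16}h^2$ and $h^2$. Thus $\Phi\le L^2$ initially, and splitting does not increase $\Phi$.

Suppose that every open task has $u>h/4$, and consider an agent $i\in I$. Apply Lemma~\ref{lem:anchor} to her, with the sets $E'$ and the thresholds $y'$ of the open tasks. This gives cheap sets $A_1,\dots,A_{k_i}$. For each open task, the corresponding fractions $f_1,\dots,f_{k_i}$ satisfy
\[
\prod_lf_l\ \le\ \frac{3k_iL}{y'|E'|}\ \le\ \frac{Z}{y'|E'|}\ =\ 2^{-u}.
\]
Adding $A_l$ to $Q_i$ multiplies $|E'|$ by at most $f_l$. It therefore decreases $u$ by at least $\min\{u,\log_2(1/f_l)\}$. The sum of these quantities over $l$ is at least $u$. By averaging, some $A_l$ decreases $\Phi$ by at least
\[
\frac1{k_i}\sum_{\text{open tasks}}\frac38hu\ \ge\ \frac3{32k_i}\sum_{\text{open tasks}}h^2\ \ge\ \frac{3}{32k_i}\Phi.
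\]
Agent $i$ adds this set to $Q_i$, and we then perform all possible splits.

A round in which every agent of $I$ takes one such step multiplies $\Phi$ by at most $e^{-3/128}$. After $O(\log L)$ rounds we have $\Phi<\frac{13}{16}$, and so all tasks are closed.

\paragraph{Finishing.}
At this point $\sum_e\ell(e)\le4L^2\cdot2Z=24L^5$. Apply Lemma~\ref{lem:thin} with $R=\lceil4\ln(24L^5)\rceil$, and let each agent add her draws to $Q_i$. Every chore that is drawn gets level~0. Hence the expectation of $\sum_e\ell(e)$ is now at most~1, and some outcome is as required.
\end{proof}

As $\sum_i1/k_i\ge\frac12$, either the agents with $k_i>L^2$ satisfy the hypothesis of Proposition~\ref{prop:small}, or the remaining agents satisfy the hypothesis of Proposition~\ref{prop:large}. This completes the proof of Theorem~\ref{thm:upper}.

\section{Impossibility Results}

By Proposition~\ref{prop:char}, every agent has a nice feasible share that promises her exactly her renaming share. So it suffices to construct instances in which all renaming shares are small, but every assignment imposes a high cost on some agent.

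\subsection{Tight Impossibility for Submodular Costs}

\begin{proposition}\label{prop:sublower}
For every sufficiently large $m$ there are $n=(1-o(1))\log_2\log_2m$ submodular cost functions on $m$ chores such that $RS(c_i,n)\le2$ for all $i$, and in every assignment some agent has cost above $n/2$.
\end{proposition}

\begin{proof}
Let $Q=n^22^n$ and $N=2nQ$, where $n$ is the largest integer for which $2N^Q\le m$. As $\log_2\log_2(2N^Q)=n+O(\log n)$, the value of $n$ is as claimed.

There are labels $x_i(a)\in[n]$, for $i\in[n]$ and $a\in[Q]$, with the following property.
\begin{quote}
$(*)$ For all sets $J_1,\dots,J_n\subseteq[n]$ of size at most $n/2$, there is some $a\in[Q]$ such that $x_i(a)\notin J_i$ for every $i$.
\end{quote}
Indeed, choose the labels independently and uniformly. For fixed sets $J_i$, no $a$ works with probability at most $(1-2^{-n})^Q\le e^{-n^2}$, and there are at most $2^{n^2}$ choices for these sets.

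Partition the chores into groups $G_1,\dots,G_{Q+1}$. For $a\le Q$, the group $G_a$ has $N^a$ chores, each of weight $n/N^a$. The group $G_{Q+1}$ holds all other chores, and they have weight~0. Write $\omega(S)$ for the total weight of $S$. For $i,j\in[n]$, let the \emph{block} $P_{i,j}$ be the union of the groups $G_a$ with $a\le Q$ and $x_i(a)=j$. Define
\[
c_i(S)=\sum_{j=1}^n\min\{1,\ \omega(S\cap P_{i,j})\}.
\]
This is a sum of budget-additive functions, and hence it is submodular.

Suppose that some assignment has $c_i(S_i)\le n/2$ for all $i$. Then each of the sets $J_i=\{j:\omega(S_i\cap P_{i,j})\ge1\}$ has size at most $n/2$. By $(*)$, there is some $a\le Q$ with $\omega(S_i\cap G_a)<1$ for every $i$. This contradicts $\omega(G_a)=n$.

It remains to show that $RS(c_i,n)\le2$. Consider $n$ copies of agent $i$, with permutations $\pi_1,\dots,\pi_n$. Say that chore $e$ has \emph{rank} $a$ for copy $l$ if $\pi_l(e)\in G_a$. First, copy~1 takes all chores that have rank $Q+1$ for her, at no cost. Then, for $a=Q,Q-1,\dots,1$, copy $l=x_i(a)$ takes all remaining chores whose rank for her is at least $a$.

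After the step for $a$, every remaining chore has rank below $a$ for the copy that just moved. So at most $N+\dots+N^{a-1}$ chores remain, and in particular none remain at the end. Likewise, at most $2N^a$ chores remain just before the step for $a$. Among the chores taken in this step, those of rank exactly $a$ are mapped by $\pi_l$ into $P_{i,l}$. The others have total weight, after renaming, at most $2N^a\cdot n/N^{a+1}=1/Q$. Thus the renamed bundle of copy $l$ consists of a subset of the single block $P_{i,l}$, and of further chores of total weight at most~1. Its cost is at most~2.
\end{proof}

The negative part of Theorem~\ref{thm:main} follows, by giving each of the $n$ agents responsibility $1/n$.

\begin{remark}\label{rem:variants}
Two variants of this construction are worth noting.

(a) Use all $n^n$ label vectors, and let $N=2nQ/\varepsilon$. Then the same proof gives $RS(c_i,n)\le1+\varepsilon$, while some agent must have cost $n$. So as a function of $n$ alone, the best ratio is exactly $n$. It is attained by giving all chores to an agent of largest responsibility.

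(b) Use one chore for each $a\in[Q]$, and let $c_i(S)$ be the number of distinct labels $x_i(a)$ in $S$. Then every MMS is~1, and by $(*)$ some agent has cost above $n/2=\Omega(\log m)$. This slightly sharpens the bound of~\cite{LWZ23}, and gives the lower bounds in the first column of Table~\ref{tab}.
\end{remark}

\subsection{A Nearly Logarithmic Impossibility for XOS Costs}

The positive part of Theorem~\ref{thm:xos} is the standard covering argument. Scale the costs so that the MMS of agent $i$ for $k_i$ agents is~1, and apply Lemma~\ref{lem:thin} to the MMS partitions with $R=\lceil 4\ln m\rceil+1$. Some outcome covers all chores, at cost at most $R$ to each agent. This MMS dominates every feasible share, as one sees by considering $k_i$ identical agents~\cite{BF24}. The negative part follows from the next proposition.

\begin{proposition}\label{prop:xoslower}
For every sufficiently large $m$ there are $n=\Theta(\log m)$ XOS cost functions on $m$ chores such that $RS(c_i,n)=O(\log\log m)$ for all $i$, and in every assignment some agent has cost $\Omega(\log m/\log\log m)$.
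\end{proposition}

\begin{proof}
Let $r=\lfloor\frac16\log_2m\rfloor$, $n=4r$, $\eta=\frac1{nr}$ and $R=\lceil\ln(2r)\rceil$. Each agent $i$ has $m^2$ \emph{basic sets} $X_{i,t}$. Each basic set contains each chore with probability $1/n$, and all these choices are independent.

A \emph{core} of agent $i$ is a set obtained from $\items$ by removing at most $r$ basic sets of each of the \emph{other} agents. There are $2^{O(r^3)}$ ways to choose the indices of the removed sets. A set $S$ is \emph{thin} for $i$ if $|S\cap W|\le\eta|W|$ for every core $W$ of $i$. Let $c_i(S)$ be the minimum total weight of a fractional cover of $S$ by sets that are basic or thin for $i$.

\paragraph{Cores are large.}
Each chore lies in a given core with probability at least $(1-1/n)^{rn}\ge4^{-r}\ge m^{-1/3}$, independently of the other chores. The basic sets of $i$ are independent of her cores. By Chernoff bounds and a union bound, with probability $1-o(1)$ the following holds for every $i$, every core $W$ of $i$ and every $t$:
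\begin{equation}\label{eq:cores}
|W|\ge\sqrt m\qquad\text{and}\qquad|W\cap X_{i,t}|\le2|W|/n.
\end{equation}
In particular, single chores are thin, and so $c_i$ is finite. By linear programming duality, $c_i(S)$ is the maximum of $p(S)$ over the vectors $p\ge0$ that give weight at most~1 to every basic or thin set of $i$. Hence $c_i$ is XOS.

\paragraph{The renaming shares are small.}
Fix $i$, and condition on the basic sets of the other agents, assuming that all cores of $i$ have size at least $\sqrt m$. This determines which sets are thin for $i$. Fix permutations $\pi_1,\dots,\pi_n$, and divide the indices $t$ into $\lfloor m^2/(nR)\rfloor$ disjoint batches of size $nR$.

Each batch defines an attempt to divide the chores among the $n$ copies. Copy $l$ gets $R$ indices of the batch, and takes the sets $\pi_l^{-1}(X_{i,t})$ for these indices, with overlaps resolved arbitrarily. Every chore that is left over goes to a uniformly random copy. Let $V_l$ be the set of leftover chores given to copy $l$. Each chore is in $V_l$ independently, with probability at most $e^{-R}/n\le\eta/2$. So for every core $W$,
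\[
\Pr\big[|\pi_l(V_l)\cap W|>\eta|W|\big]\le e^{-\eta\sqrt m/6}.
\]
By a union bound, with probability at least $\frac12$ all the sets $\pi_l(V_l)$ are thin. In that case every copy has cost at most $R+1$.

The attempts are independent, so all of them fail with probability at most $2^{-\lfloor m^2/(nR)\rfloor}$. This is small enough for a union bound over the $n$ choices of $i$ and the at most $m^{mn}$ choices of permutations. We can therefore fix basic sets for which~\eqref{eq:cores} holds and $RS(c_i,n)\le R+1$ for all $i$.

\paragraph{Every assignment is expensive.}
Let $\rho=\frac r{4\ln n}$. Suppose that some assignment has $c_i(S_i)\le\rho$ for all $i$, and fix fractional covers that witness this. Let $H_i$ be the set of chores in $S_i$ that basic sets cover with weight at least $\frac12$. Thin sets cover the rest of $S_i$ with weight at least $\frac12$. Hence for every core $W$ of $i$,
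\begin{equation}\label{eq:thinpart}
|(S_i\setminus H_i)\cap W|\le2\rho\eta|W|.
\end{equation}

Let each agent make $r$ independent draws. In a draw she selects each of her basic sets with probability equal to its weight in her cover divided by $\rho$, and otherwise selects nothing. The draws of agent $i$ miss a given chore of $H_i$ with probability at most $e^{-r/(2\rho)}=n^{-2}$.

Let $U$ be the set of chores missed by all draws, and let $W_i$ be the set of chores missed by the draws of all agents other than $i$. Then $W_i$ is a core of $i$, it is independent of her draws, and it contains $U$. By~\eqref{eq:cores}, $|U|\ge(1-2r/n)|W_i|=|W_i|/2>0$. Consequently,
\[
1=\sum_i\frac{|S_i\cap U|}{|U|}\ \le\ 2\sum_i\frac{|H_i\cap U|+|(S_i\setminus H_i)\cap W_i|}{|W_i|}.
\]
By~\eqref{eq:thinpart}, the expectation of the right hand side is at most
\[
2n\,(n^{-2}+2\rho\eta)=\frac2n+\frac1{\ln n}<1.
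\]
This is a contradiction, and so some agent has cost above $\rho$.
\end{proof}

\begin{thebibliography}{GHRU11}

\bibitem[BF22]{BF22}
Moshe Babaioff and Uriel Feige.
Fair shares: Feasibility, domination and incentives.
In {\em ACM Conference on Economics and Computation (EC)}, 2022. arXiv:2205.07519.

\bibitem[BF24]{BF24}
Moshe Babaioff and Uriel Feige.
Share-based fairness for arbitrary entitlements.
arXiv:2405.14575, 2024.

\bibitem[BL16]{BL16}
Sylvain Bouveret and Michel Lema\^{\i}tre.
Characterizing conflicts in fair division of indivisible goods using a scale of criteria.
{\em Autonomous Agents and Multi-Agent Systems}, 30(2):259--290, 2016.

\bibitem[Bud11]{Bud11}
Eric Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
{\em Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[FF26]{FF26}
Uriel Feige and Assaf Fine.
Constant-MMS allocations with subadditive valuations.
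arXiv:2612.31277, 2026.

\bibitem[GHRU11]{GHRU11}
Anupam Gupta, Moritz Hardt, Aaron Roth, and Jonathan Ullman.
Privately releasing conjunctions and the statistical query barrier.
In {\em ACM Symposium on Theory of Computing (STOC)}, 2011.

\bibitem[KW82]{KW82}
Daniel J. Kleitman and Kenneth J. Winston.
On the number of graphs without 4-cycles.
{\em Discrete Mathematics}, 41(2):167--172, 1982.

\bibitem[LWZ23]{LWZ23}
Bo Li, Fangxiao Wang, and Yu Zhou.
Fair allocation of indivisible chores: Beyond additive costs.
In {\em Advances in Neural Information Processing Systems (NeurIPS)}, 2023. arXiv:2205.10520.

\bibitem[SF11]{SF11}
Zoya Svitkina and Lisa Fleischer.
Submodular approximation: Sampling-based algorithms and lower bounds.
{\em SIAM Journal on Computing}, 40(6):1715--1737, 2011.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:nice}}\label{app:nice}

Let $s$ be a feasible name-independent share for $C$. Write $\mathcal{A}(c',b)=\{S:c'(S)\le s(c',b)\}$ for the family of acceptable sets. By feasibility, this family is nonempty. Define
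\[
s^*(c,b)=\min_{c'\in C}\ \max_{S\in\mathcal{A}(c',b)}c(S).
\]
The minimum is attained, since there are only finitely many families of subsets of $\items$.

The families $\mathcal{A}(c',b)$ grow with $b$, so $s^*$ is a share. Taking $c'=c$ shows that $s^*$ dominates $s$. Renaming $c$ and $c'$ together shows that $s^*$ is name-independent. For feasibility, replace each $c_i$ by a function $c_i'$ that attains the minimum, and take an assignment that is acceptable under $s$ for the new functions. In it, agent $i$ has true cost at most $s^*(c_i,b_i)$.

Finally, suppose that an agent with cost function $c$ reports $c''$, and let $c'$ attain the minimum in the definition of $s^*(c'',b)$. Every set in $\mathcal{A}(c',b)$ is acceptable under $s^*$ for the report $c''$. Hence the worst acceptable set has true cost at least $\max_{S\in\mathcal{A}(c',b)}c(S)\ge s^*(c,b)$. Under a truthful report, every acceptable set has cost at most $s^*(c,b)$. So $s^*$ is self-maximizing.\hfill$\blacksquare$

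\end{document}
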